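\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Pr{\mathbb{P}}
\def\P{\mathcal{P}}
\def\Ch{\mathcal{C}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}

\begin{document}

\title{\Large\textbf{Centered Hoffmann-J{\o}rgensen Inequalities and Two-Sided Tail Bounds for Invariant Random Walks on Positive Definite Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
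\maketitle

\begin{abstract}
We study random walks with independent, orthogonally invariant steps on the cone of $m\times m$ positive definite matrices. We prove a Hoffmann-J{\o}rgensen inequality for the maximal deviation of the ordered log-eigenvalues of the walk from any deterministic path of ordered vectors; the zero path recovers the inequality of Bagyan and Richards. When the step lengths have finite second moments and the path is the drift of the walk, we bound the deviation by a Kolmogorov inequality whose constant is $1$ in every dimension. For identically distributed steps, and with no moment assumption, we determine the tail of the maximal Riemannian distance from the identity, up to absolute constants in the level and in the probability, in terms of sums of independent real random variables. Explicit bounds are given for Wishart-distributed steps.

\smallskip
\noindent
{\em Running head}: Centered Hoffmann-J{\o}rgensen Inequalities.
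\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we strengthen the Hoffmann-J{\o}rgensen inequalities for random walks on $\P_m$, the cone of real $m\times m$ positive definite matrices. Let $X_1,\ldots,X_n\in\P_m$ be independent, orthogonally invariant random matrices, and let
\begin{equation}
\label{walk}
S_0=I_m,\qquad S_j=S_{j-1}^{1/2}X_jS_{j-1}^{1/2},\quad 1\le j\le n.
\end{equation}
Denoting the Riemannian metric by $d_R$, set
$$
U_n=\max_{1\le j\le n}d_R(I_m,S_j),\qquad M_n=\max_{1\le j\le n}d_R(I_m,X_j).
$$
For independent, identically distributed (i.i.d.) steps, Bagyan and Richards \cite[Theorem 3.1]{BR} obtained a family of inequalities, of which the simplest is
\begin{equation}
\label{classical}
\Pr(U_n>t_0+3t)\le \Pr(M_n>t_0)+[\Pr(U_n>t)]^2.
\end{equation}
That family comes from the theorem of Khare and Rajaratnam \cite{KR} on metric semigroups, which continues the work in Banach spaces of Hoffmann-J{\o}rgensen \cite{HJ}, Klass and Nowicki \cite{KN1}, and Hitczenko and Montgomery-Smith \cite{HM}. Khare \cite{Khare} has since extended the same inequalities to strongly left-invariant metric semigroups, hence to all Lie groups, and Khare and Vishwakarma \cite{KV} have given them for flat Cholesky metrics on matrix cones.

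All of these inequalities measure distance from a fixed point. In a Banach space this is no restriction, since the summands can be centered beforehand. On $\P_m$, however, every invariant step with integrable length has a nonzero drift, unless it is a scalar matrix. Thus $U_n$ typically grows linearly, and inequalities such as \eqref{classical} take effect only at a multiple of the typical value of $U_n$; see Example \ref{ex_gain}. Further, they compare the tail of $U_n$ with itself and do not say how large that tail is. We address both of these matters.

In Section \ref{sec_prelim}, we represent the vector of log-eigenvalues of $S_j$ as an iteration of independent nonexpansive maps, and we derive a one-step inequality for its distance from an arbitrary ordered vector.

In Section \ref{sec_HJ}, we prove in Theorem \ref{thm_HJ} a Hoffmann-J{\o}rgensen inequality centered along an arbitrary deterministic path of ordered vectors. It holds for every permutation-invariant norm and for steps that need not be identically distributed. With the zero path and the Euclidean norm, it implies all of \cite[Theorem 3.1]{BR} with no loss in any constant.

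In Section \ref{sec_bounds}, we estimate the terms of the inequality. Theorem \ref{thm_Kolm} shows that, under a second moment assumption, the log-eigenvalues satisfy Kolmogorov's inequality about their drift, with the best constant $1$ for all $m$. Theorem \ref{thm_twosided} shows that, for every i.i.d.\ invariant walk and all $m$, $n$, and $t>0$,
$$
\tfrac1{50}\,w_n(20t)\le \Pr(U_n>t)\le 5\,w_n(t/5),
$$
where $w_n$ involves only sums of i.i.d.\ real random variables. For steps that are merely independent, Theorem \ref{thm_additive} compares $U_n$ with the maximum of a random walk in $\R^m$. There the level is shifted by $12\sqrt m$, and this order is the best possible.

In Section \ref{sec_wishart}, we specialize to the Wishart distribution $W_m(a,I_m)$ and obtain closed-form bounds that locate $U_n$ at its true rate of growth. Finally, Appendix \ref{appendix} contains an estimate for the Cholesky factor of a randomly rotated matrix.

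\section{Spectra and Cholesky factors of random walks on \texorpdfstring{$\boldsymbol{\P_m}$}{Pm}}
\label{sec_prelim}

A random matrix $X\in\P_m$ is \emph{orthogonally invariant} if $KXK'\eqdist X$ for every $K\in O(m)$. Throughout the paper, $X_1,\ldots,X_n$ are independent and orthogonally invariant, $S_j$ is given by \eqref{walk}, and $\F_j=\sigma(X_1,\ldots,X_j)$.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product on $\R^m$, and $\|\cdot\|$ for any norm on $\R^m$ that is invariant under permutation of the coordinates. Let
$$
\Ch=\{x\in\R^m:x_1\ge\cdots\ge x_m\},\qquad e^x=\diag(e^{x_1},\ldots,e^{x_m}).
$$
For $A\in\P_m$, let $\ell(A)\in\Ch$ be the vector of logarithms of the eigenvalues of $A$. Then $d_R(A,B)=|\ell(A^{-1/2}BA^{-1/2})|$. The maximum norm in place of $|\cdot|$ gives the Thompson metric.

Write $A=LL'$, where $L$ is lower triangular with positive diagonal, and define $h(A)\in\R^m$ by $h_i(A)=2\log L_{ii}$. Since $L_{ii}^2$ is a Schur complement,
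\begin{equation}
\label{schur}
\exp h_i(A)=\min\{y'Ay:\ y_i=1,\ y_{i+1}=\cdots=y_m=0\}.
\end{equation}
Also, for each lower triangular $L$ with positive diagonal and each $B\in\P_m$,
\begin{equation}
\label{additive}
h(LBL')=h(LL')+h(B).
\end{equation}

We write $x\prec y$ if $x$ is a convex combination of permutations of $y$. In that case $\|x\|\le\|y\|$, and if $c,y\in\Ch$ then $\langle c,x\rangle\le\langle c,y\rangle$. We use four classical facts. For $A,B\in\P_m$, $g\in GL(m,\R)$, and $x\in\R^m$,
\begin{gather}
h(A)\prec\ell(A),\label{weyl}\\
\ell(gAg')-\ell(A)\prec\ell(gg'),\label{GN}\\
d_R(A,B)^2\ge\tr\big[(\log A-\log B)^2\big],\label{EMI}\\
s\mapsto d_R(e^{-sx},A)^2-s^2|x|^2\ \text{ is convex on }\R.\label{CAT}
\end{gather}
The first two are the theorems of Weyl and of Gel'fand and Naimark \cite[Chapters II and III]{Bhatia1}. The last two are the exponential metric increasing property and the semi-parallelogram law \cite[Section 6.1]{Bhatia2}.

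For $X\in\P_m$, define a map $\Phi_X:\Ch\to\Ch$ by
$$
\Phi_X(x)=\ell(e^{x/2}Xe^{x/2}).
$$

\begin{lemma}
\label{lem_nonexp}
For $X\in\P_m$ and $x,y\in\Ch$,
$$
\|\Phi_X(x)-\Phi_X(y)\|\le\|x-y\|\quad\text{and}\quad\|\Phi_X(x)-x\|\le\|\ell(X)\|.
$$
\end{lemma}

\begin{proof}
For the first inequality, apply \eqref{GN} with $g=e^{(x-y)/2}$ and $A=e^{y/2}Xe^{y/2}$. For the second, note that $\Phi_X(x)=\ell(X^{1/2}e^xX^{1/2})$ and apply \eqref{GN} with $g=X^{1/2}$ and $A=e^x$.
\end{proof}

For $c=0$, the next lemma is the horospherical law of cosines used in optimization by Criscitiello and Kim \cite[Lemma 2]{CK}; see also \cite{LLN}. Combining it with \eqref{weyl} allows the center to be moved anywhere in $\Ch$.

\begin{lemma}
\label{lem_cos}
For $X\in\P_m$ and $x,c\in\Ch$,
\begin{equation}
\label{cos}
|\Phi_X(x)-c|^2\le|x-c|^2+2\langle x-c,h(X)\rangle+d_R(I_m,X)^2.
\end{equation}
\end{lemma}

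\begin{proof}
By continuity, we may assume that $x_1>\cdots>x_m$. Put $h=h(X)$ and write $X=Ne^hN'$, where $N$ is lower triangular with unit diagonal. Then
$$
e^{sx/2}Xe^{sx/2}=N_se^{sx+h}N_s',\qquad N_s=e^{sx/2}Ne^{-sx/2},
$$
and $N_s\to I_m$ as $s\to\infty$. By \eqref{GN}, $|\Phi_X(sx)|-|sx+h|\to0$. Therefore the function $f(s)=|\Phi_X(sx)|^2-s^2|x|^2$, $s\ge0$, satisfies $f(s)/s\to2\langle x,h\rangle$. Since $|\Phi_X(sx)|=d_R(e^{-sx},X)$, it follows from \eqref{CAT} that $f$ is convex. Hence $f(1)-f(0)\le2\langle x,h\rangle$, that is,
$$
|\Phi_X(x)|^2\le|x|^2+2\langle x,h\rangle+d_R(I_m,X)^2.
$$
By \eqref{additive} and \eqref{weyl}, $x+h\prec\Phi_X(x)$, so $\langle c,\Phi_X(x)\rangle\ge\langle c,x+h\rangle$. Expanding $|\Phi_X(x)-c|^2$ and applying these two inequalities, we obtain \eqref{cos}.
\end{proof}

We associate with the walk the two sequences
$$
\Lambda_j=\ell(S_j),\qquad T_j=h(X_1)+\cdots+h(X_j),\qquad \Lambda_0=T_0=0.
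$$
Part (ii) of the following result underlies Newman's computation \cite{Newman} of the Lyapunov exponents of invariant matrix products.

\begin{proposition}
\label{prop_rep}
{\rm(i)} There are $\F_j$-measurable matrices $\widehat X_j$, $1\le j\le n$, such that $\widehat X_j$ is independent of $\F_{j-1}$, $\widehat X_j\eqdist X_j$, $\ell(\widehat X_j)=\ell(X_j)$, and $\Lambda_j=\Phi_{\widehat X_j}(\Lambda_{j-1})$.

{\rm(ii)} $(h(S_1),\ldots,h(S_n))\eqdist(T_1,\ldots,T_n)$.

{\rm(iii)} Given $(\Lambda_1,\ldots,\Lambda_n)$, each $S_j$ is distributed as $Ke^{\Lambda_j}K'$, with $K$ Haar-distributed on $O(m)$.
\end{proposition}

\begin{proof}
If $K\in O(m)$ is $\F_{j-1}$-measurable then, by invariance, the conditional law of $K'X_jK$ given $\F_{j-1}$ is the law of $X_j$.

For (i), choose such a $K$ with $S_{j-1}=Ke^{\Lambda_{j-1}}K'$, and set $\widehat X_j=K'X_jK$. Then $K'S_jK=e^{\Lambda_{j-1}/2}\widehat X_je^{\Lambda_{j-1}/2}$.

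For (ii), let $L$ be the Cholesky factor of $S_{j-1}$ and write $S_{j-1}^{1/2}=LK'$ with $K\in O(m)$. By \eqref{additive}, $h(S_j)=h(S_{j-1})+h(K'X_jK)$.

For (iii), let $K$ be Haar-distributed and independent of $\F_n$. The sequence $(KS_jK')_j$ is the walk with steps $KX_jK'$, so it has the same law as $(S_j)_j$. It also has the same spectra, and given $\F_n$ each of its terms has the stated distribution.
\end{proof}

\begin{lemma}
\label{lem_drift}
Let $X$ be orthogonally invariant with $\E\,d_R(I_m,X)<\infty$. Then $\E\,h(X)\in\Ch$. Moreover, $\E\,h(X)\ne0$ unless $X$ is almost surely a multiple of $I_m$.
\end{lemma}

\begin{proof}
The expectation exists by \eqref{weyl}. For $i<m$, let $Z$ be the $2\times2$ Schur complement of the leading block of order $i-1$ in the leading block of order $i+1$ of $X$. Then $h_i(X)=\log Z_{11}$ and $h_{i+1}(X)=\log(Z_{22}-Z_{12}^2/Z_{11})$. Interchanging the coordinates $i$ and $i+1$ shows that $Z_{22}\eqdist Z_{11}$, and therefore $\E\,h_{i+1}(X)\le\E\,h_i(X)$. Equality for $i=1$ forces $X_{12}=0$ almost surely. By invariance, we then have $u'Xv=0$ almost surely for each orthonormal pair $u,v$, so $X$ is scalar.
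\end{proof}

\section{Centered Hoffmann-J{\o}rgensen inequalities on \texorpdfstring{$\boldsymbol{\P_m}$}{Pm}}
\label{sec_HJ}

Fix a deterministic path $c=(c_0,\ldots,c_n)$ in $\Ch$ with $c_0=0$. Define
$$
U_j^c=\max_{0\le i\le j}\|\ell(S_i)-c_i\|,\qquad
Y_j=\|\Phi_{X_j}(c_{j-1})-c_j\|,\qquad
M_n^c=\max_{1\le j\le n}Y_j.
$$
The variables $Y_j$ are independent, and by Lemma \ref{lem_nonexp},
\begin{equation}
\label{Ybound}
Y_j\le\|\ell(X_j)\|+\|c_j-c_{j-1}\|.
\end{equation}
For the Euclidean norm and $c=0$, we have $U_n^c=U_n$, $Y_j=d_R(I_m,X_j)$, and $M_n^c=M_n$.

For $k\ge1$ and $0\le q<1$, let $\pi_k(q)$ be the probability that a Poisson variable with mean $\mu=-\log(1-q)$ is at least $k$, and let $\pi_k(1)=1$. Equivalently, $\pi_k(q)$ is the probability that a sum of $k$ independent standard exponential variables is at most $\mu$. The function $\pi_k$ is increasing, and for $q<1$,
\begin{equation}
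\label{pibound}
\pi_k(q)\le\min\Big\{q^k,\ \frac{\mu^k}{k!},\ \frac{1-q}{k!}\Big(\frac q{1-q}\Big)^k\Big\}.
\end{equation}
The first two bounds are immediate from the description by exponential variables. The third is the inequality $\sum_{i\ge k}\mu^i/i!\le(e^\mu-1)^k/k!$, which follows by differentiation and induction on $k$.

\begin{theorem}
\label{thm_HJ}
Let $X_1,\ldots,X_n\in\P_m$ be independent and orthogonally invariant, let $\|\cdot\|$ be a permutation-invariant norm, and let $c$ be a deterministic path in $\Ch$ with $c_0=0$. Let $t_0,\ldots,t_l\ge0$, let $l,n_1,\ldots,n_l$ be positive integers, and set $n_\bullet=n_1+\cdots+n_l$. Then
\begin{multline}
\label{HJ}
\Pr\Big(U_n^c>(n_\bullet-1)t_0+(2n_1-1)t_1+2\sum_{i=2}^ln_it_i\Big)\\
\le\Pr(M_n^c>t_0)+\prod_{i=1}^l\pi_{n_i}\big(\Pr(U_n^c>t_i)\big).
\end{multline}
Further, $\Pr(M_n^c>t_0)$ may be replaced by the probability that the sum of the $\min(n,n_\bullet-1)$ largest of $Y_1,\ldots,Y_n$ exceeds $(n_\bullet-1)t_0$.
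\end{theorem}

The use of successive stopping times follows \cite{HM,KR}, and Poisson bounds for the number of such times are due to Klass and Nowicki \cite{KN1,KN2}. The new point is the centering. The process $\Lambda_j-c_j$ does not have independent increments, and we obtain a substitute for them by restarting the spectrum on the path $c$.

\begin{proof}
With $\widehat X_j$ as in Proposition \ref{prop_rep}(i), define for $0\le\alpha\le\beta\le n$
$$
\Psi_{\alpha,\beta}=\Phi_{\widehat X_\beta}\circ\cdots\circ\Phi_{\widehat X_{\alpha+1}},\qquad
D_{\alpha,\beta}=\|\Psi_{\alpha,\beta}(c_\alpha)-c_\beta\|,
$$
where $\Psi_{\alpha,\alpha}$ is the identity map. Then $D_{0,\beta}=\|\Lambda_\beta-c_\beta\|$, the family $(D_{\alpha,\beta})_{\beta\ge\alpha}$ is independent of $\F_\alpha$, and $(D_{j-1,j})_{j}\eqdist(Y_j)_{j}$. For $\alpha\le\beta\le\gamma$, Lemma \ref{lem_nonexp} gives
\begin{equation}
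\label{triangle}
|D_{\alpha,\gamma}-D_{\beta,\gamma}|
\le\|\Psi_{\beta,\gamma}(\Psi_{\alpha,\beta}(c_\alpha))-\Psi_{\beta,\gamma}(c_\beta)\|
\le D_{\alpha,\beta}.
\end{equation}

Divide $\{1,\ldots,n_\bullet\}$ into consecutive blocks of lengths $n_1,\ldots,n_l$. Set $s_1=t_1$, and set $s_r=2t_i$ if $r\ge2$ lies in the $i$th block. Define stopping times by $\tau_0=0$ and
$$
\tau_r=\min\{\beta:\ \tau_{r-1}<\beta\le n,\ D_{\tau_{r-1},\beta}>s_r\},
$$
with $\min\emptyset=\infty$. If $\tau_r<\infty$ then, by \eqref{triangle}, $D_{\tau_{r-1},\tau_r}\le s_r+D_{\tau_r-1,\tau_r}$. Suppose that $\tau_{n_\bullet}=\infty$. Then each $j\le n$ satisfies $\tau_r\le j<\tau_{r+1}$ for some $r<n_\bullet$, and \eqref{triangle} yields
$$
D_{0,j}\le\sum_{\rho=1}^r\big(s_\rho+D_{\tau_\rho-1,\tau_\rho}\big)+s_{r+1}.
$$
So on this event $U_n^c$ is at most $\sum_rs_r=(2n_1-1)t_1+2\sum_{i\ge2}n_it_i$ plus the sum of the $\min(n,n_\bullet-1)$ largest of the $D_{j-1,j}$. Both assertions will follow once we bound $\Pr(\tau_{n_\bullet}\le n)$ by the product in \eqref{HJ}.

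Fix $i$ with $\Pr(U_n^c\le t_i)>0$, and set $G(\beta)=-\log\Pr(U_\beta^c\le t_i)$. The function $G$ is finite and nondecreasing, and $G(0)=0$. By \eqref{triangle}, $D_{\alpha,\beta}\le D_{0,\alpha}+D_{0,\beta}$. Hence, for $\alpha\le\gamma\le n$,
$$
\{U_\gamma^c\le t_i\}\subseteq\{U_\alpha^c\le t_i\}\cap\Big\{\max_{\alpha\le\beta\le\gamma}D_{\alpha,\beta}\le2t_i\Big\},
$$
and the two events on the right are independent. It follows that, for $r\ge2$ in the $i$th block,
\begin{equation}
\label{hazard}
\Pr(\tau_r\le\gamma\mid\F_\alpha)\le1-e^{-(G(\gamma)-G(\alpha))}\quad\text{on }\{\tau_{r-1}=\alpha\}.
\end{equation}
For $r=i=1$ we have $\alpha=0$, and \eqref{hazard} holds by the definition of $G$.

For $r$ in the $i$th block, put $\zeta_r=G(\tau_r)-G(\tau_{r-1})$ if $\tau_r\le n$, and $\zeta_r=\infty$ otherwise. Given $x\ge0$, apply \eqref{hazard} with the largest $\gamma\le n$ such that $G(\gamma)-G(\alpha)\le x$. This gives
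$$
\Pr(\zeta_r\le x\mid\F_{\tau_{r-1}})\le1-e^{-x},
$$
where $\F_\infty=\F_n$. Thus each $\zeta_r$ is, conditionally on the past, stochastically greater than a standard exponential variable. By successive conditioning, the sum of the $\zeta_r$ over the block is, conditionally on the past at the start of the block, stochastically greater than a sum of $n_i$ independent standard exponential variables.

If the last stopping time of the block is finite, then the sum of the $\zeta_r$ is at most $G(n)$. The conditional probability of this event is therefore at most $\pi_{n_i}(\Pr(U_n^c>t_i))$. The same bound is trivial when $\Pr(U_n^c\le t_i)=0$. Multiplying over the blocks completes the proof.
\end{proof}

\begin{remark}
Take $c=0$ and the Euclidean norm, and write $q_i=\Pr(U_n>t_i)$. The inequality in \cite[Theorem 3.1]{BR} has the same left-hand side as \eqref{HJ}, and its right-hand side is
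$$
\Pr(M_n>t_0)+(1-q_1)^{\mathbf 1(1\notin\mathcal I_0)}\prod_{i\in\mathcal I_0}q_i^{n_i}\prod_{i\notin\mathcal I_0}\frac1{n_i!}\Big(\frac{q_i}{1-q_i}\Big)^{n_i}
$$
for a certain set $\mathcal I_0\subseteq\{1,\ldots,l\}$. By \eqref{pibound}, Theorem \ref{thm_HJ} implies that inequality, together with its refinement by order statistics. The hypotheses in \cite{BR} that the steps are identically distributed and that $n_\bullet\le n+1$ are not needed.
\end{remark}

\begin{example}
With $l=2$, $n_1=n_2=1$, and $t_1=t_2=t$, we obtain the centered form of \eqref{classical}: for every path $c$ as above,
$$
\Pr(U_n^c>t_0+3t)\le\Pr(M_n^c>t_0)+[\Pr(U_n^c>t)]^2.
$$
\end{example}

\section{Bounds for general invariant random walks}
\label{sec_bounds}

From now on, $U_n^c$ and $M_n^c$ are formed with the Euclidean norm. By the triangle inequality,
\begin{equation}
\label{UvsUc}
\Big|U_n-\max_{j\le n}|c_j|\Big|\le U_n^c.
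\end{equation}

\subsection{A bound on the distribution function of \texorpdfstring{$\boldsymbol{U_n^c}$}{Unc}}

\begin{theorem}
\label{thm_Kolm}
Let $X_1,\ldots,X_n$ be independent and orthogonally invariant, with $\E\,d_R(I_m,X_j)^2<\infty$ for all $j$. Set
$$
b_j=\E\,h(X_j),\qquad c_j=\sum_{i=1}^jb_i,\qquad
\sigma_j^2=\sum_{i=1}^j\big(\E\,d_R(I_m,X_i)^2-|b_i|^2\big).
$$
Then $c$ is a path in $\Ch$, and for $t>0$,
\begin{equation}
\label{Kolm}
\E\,|\ell(S_n)-c_n|^2\le\sigma_n^2,\qquad \Pr(U_n^c>t)\le\frac{\sigma_n^2}{t^2}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem_drift}, $c_j\in\Ch$, and by \eqref{weyl}, $\sigma_j^2$ is nondecreasing in $j$. Put $Z_j=\Lambda_j-c_j$. Apply \eqref{cos} with $X=\widehat X_j$, $x=\Lambda_{j-1}$, and center $c_j$, so that $x-c_j=Z_{j-1}-b_j$. Taking conditional expectations, we obtain
\begin{align*}
\E(|Z_j|^2\mid\F_{j-1})&\le|Z_{j-1}-b_j|^2+2\langle Z_{j-1}-b_j,b_j\rangle+\E\,d_R(I_m,X_j)^2\\
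&=|Z_{j-1}|^2+\sigma_j^2-\sigma_{j-1}^2.
\end{align*}
So $|Z_j|^2+\sigma_n^2-\sigma_j^2$, $0\le j\le n$, is a nonnegative supermartingale that starts at $\sigma_n^2$ and dominates $|Z_j|^2$. The first inequality follows by taking expectations, and the second from the maximal inequality for nonnegative supermartingales.
\end{proof}

\begin{remark}
The constant $1$ in \eqref{Kolm} is the best possible for each $m$, because for scalar steps the two assertions reduce to the additivity of variances and to Kolmogorov's classical inequality. For $m\ge2$, the first assertion remains sharp among steps of determinant one. Indeed, let $X_j=\exp(\varepsilon A_j)$, where the $A_j$ are i.i.d., bounded, nonzero, invariant symmetric matrices of trace zero. As $\varepsilon\to0$, we have $b_j=O(\varepsilon^2)$ and $\log S_n=\varepsilon\sum_jA_j+O(\varepsilon^2)$, so both sides equal $n\varepsilon^2\,\E\tr A_1^2+O(\varepsilon^3)$.
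\end{remark}

Combining Theorems \ref{thm_HJ} and \ref{thm_Kolm} gives an inequality in which only the laws of the individual steps appear on the right.

\begin{corollary}
\label{cor_explicit}
Under the hypotheses of Theorem \ref{thm_Kolm}, for every integer $k\ge1$ and every $s\ge0$,
\begin{equation}
\label{explicit}
\Pr\big(U_n^c>4k\sigma_n+(k-1)s\big)\le\Pr\Big(\max_{j\le n}\big(d_R(I_m,X_j)+|b_j|\big)>s\Big)+\frac1{3^k\,k!}.
\end{equation}
The same bound holds with $\big|U_n-\max_{j\le n}|c_j|\big|$ in place of $U_n^c$.
\end{corollary}

\begin{proof}
By \eqref{Kolm}, $\Pr(U_n^c>2\sigma_n)\le1/4$. Apply \eqref{HJ} with $l=1$, $n_1=k$, $t_0=s$, and $t_1=2\sigma_n$. Then use \eqref{Ybound}, \eqref{pibound} with $\log(4/3)<1/3$, and \eqref{UvsUc}.
\end{proof}

\begin{example}
\label{ex_gain}
Let the steps be i.i.d., not almost surely scalar, with $\E\,d_R(I_m,X_1)^2<\infty$. Then $b=\E\,h(X_1)\ne0$ and $\sigma_n=\sigma_1\sqrt n$, so $U_n/n\to|b|$ in probability. Consider the level $x_n=(1+\varepsilon)n|b|$, where $0<\varepsilon<1$.

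Suppose that we use the uncentered inequality, with fixed $l,n_1,\ldots,n_l$, to bound $\Pr(U_n>x_n)$. Each $t_i$, $i\ge1$, whose coefficient is at least $2$ must be at most $x_n/2$. Then $\Pr(U_n>t_i)\to1$, and the corresponding factor tends to $1$. The only other possibility is $t_1$ with $n_1=1$, and its factor $\Pr(U_n>t_1)$ is at least the probability being estimated. So, asymptotically, nothing is gained at the level $x_n$.

By contrast, \eqref{explicit} applies at distance of order $\sqrt n$ from $n|b|$, and on both sides. For instance, if $d_R(I_m,X_1)\le R$ almost surely, then for all $m$, $n$, and $k$,
$$
\Pr\Big(\big|U_n-n|b|\big|>4k\sigma_1\sqrt n+2(k-1)R\Big)\le\frac1{3^k\,k!}.
$$
\end{example}

\subsection{Two-sided bounds on the distribution function of \texorpdfstring{$\boldsymbol{U_n}$}{Un}}

We now drop all moment assumptions. Define
$$
Q_n=\Big(\sum_{j=1}^nd_R(I_m,X_j)^2\Big)^{1/2},\qquad
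w_n(t)=\sup_{|u|\le1}\Pr\Big(Q_n>t\ \text{ or }\ \max_{j\le n}\langle u,T_j\rangle>t\Big).
$$
Both $Q_n^2$ and $\langle u,T_j\rangle=\sum_{i\le j}\langle u,h(X_i)\rangle$ are sums of independent real random variables, and the supremum over $u$ is outside the probability.

\begin{theorem}
\label{thm_twosided}
Let $X_1,\ldots,X_n\in\P_m$ be i.i.d.\ and orthogonally invariant. Then for all $t>0$,
\begin{equation}
\label{twosided}
\tfrac1{50}\,w_n(20t)\le\Pr(U_n>t)\le5\,w_n(t/5).
\end{equation}
\end{theorem}

We need two lemmas. The first derives a tail bound from a pathwise inequality, in the spirit of Rakhlin and Sridharan \cite{RS}.

\begin{lemma}
\label{lem_exp}
Let the steps be i.i.d., let $r,s,\theta>0$, and suppose that $\kappa=\sup_{|u|\le1}\E\exp(\theta\langle u,h(X_1)\rangle)$ is finite. Then
$$
\Pr(U_n>s+r,\ Q_n\le s)\le e^{-\theta r}\kappa^n.
$$
\end{lemma}

\begin{proof}
Let $Q_0=0$ and $F_j=\big(|\Lambda_j|^2+\max(s^2-Q_j^2,0)\big)^{1/2}$. Set $u_j=\Lambda_{j-1}/F_{j-1}$, with $u_j=0$ if $F_{j-1}=0$. Then $u_j$ is $\F_{j-1}$-measurable and $|u_j|\le1$. On the event $\{Q_n\le s\}$, the case $c=0$ of \eqref{cos} gives
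$$
F_j^2\le F_{j-1}^2+2F_{j-1}\langle u_j,h(\widehat X_j)\rangle.
$$
If $F_{j-1}>0$, it follows that
$$
F_j\le\frac{F_j^2+F_{j-1}^2}{2F_{j-1}}\le F_{j-1}+\langle u_j,h(\widehat X_j)\rangle.
$$
If $F_{j-1}=0$ then $F_j=0$, and the same conclusion holds. Since $F_0=s$, we have on $\{Q_n\le s\}$
$$
|\Lambda_j|\le s+H_j,\qquad H_j=\sum_{i=1}^j\langle u_i,h(\widehat X_i)\rangle.
$$
The sequence $\kappa^{-j}e^{\theta H_j}$ is a nonnegative supermartingale starting at $1$, and $\kappa\ge1$. Therefore $\Pr(\max_{j\le n}H_j>r)\le e^{-\theta r}\kappa^n$.
\end{proof}

In the next lemma, $\|\cdot\|_p$ denotes the $L^p$-norm of a real random variable.

\begin{lemma}
\label{lem_Q}
If the steps are i.i.d.\ and $d_R(I_m,X_1)$ is bounded, then $\|Q_n\|_p\le4\|d_R(I_m,S_n)\|_p$ for all $p\ge2$.
\end{lemma}

\begin{proof}
For $A\in\P_m$ write $A^\circ=(\det A)^{-1/m}A$, and let $y_j=m^{-1/2}\log\det X_j$. Then $(S_j^\circ)$ is the walk with steps $X_j^\circ$, and
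$$
d_R(I_m,X_j)^2=d_R(I_m,X_j^\circ)^2+y_j^2,\qquad
d_R(I_m,S_n)^2=d_R(I_m,S_n^\circ)^2+\Big(\sum_jy_j\Big)^2.
$$
Let $\mathcal G=\sigma(\ell(X_1),\ldots,\ell(X_n))$. Given $\mathcal G$, the steps remain independent and invariant. The matrix $\E(\log X_j^\circ\mid\mathcal G)$ commutes with $O(m)$ and has trace zero, so it vanishes. By \eqref{EMI},
$$
d_R(I_m,S_j^\circ)^2=d_R\big((S_{j-1}^\circ)^{-1},X_j^\circ\big)^2\ge\tr\big[(\log S_{j-1}^\circ+\log X_j^\circ)^2\big].
$$
The cross term has conditional mean zero given $\mathcal G$. By induction,
$$
\E\big(d_R(I_m,S_n^\circ)^2\mid\mathcal G\big)\ge\sum_jd_R(I_m,X_j^\circ)^2,
$$
and by Jensen's inequality, $\big\|(\sum_jd_R(I_m,X_j^\circ)^2)^{1/2}\big\|_p\le\|d_R(I_m,S_n)\|_p$.

Next, let $(y_j^*)$ be an independent copy of $(y_j)$, and let $(\epsilon_j)$ be independent random signs. Two further applications of Jensen's inequality, followed by the symmetry of $y_j-y_j^*$, give
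\begin{align*}
\Big\|\Big(\sum_j(y_j-\E y_1)^2\Big)^{1/2}\Big\|_p
&\le\Big\|\Big(\sum_j(y_j-y_j^*)^2\Big)^{1/2}\Big\|_p\\
&\le\Big\|\sum_j\epsilon_j(y_j-y_j^*)\Big\|_p\le2\Big\|\sum_jy_j\Big\|_p.
\end{align*}
Also, $\sqrt n\,|\E y_1|\le\|\sum_jy_j\|_p$. Hence $\|(\sum_jy_j^2)^{1/2}\|_p\le3\|d_R(I_m,S_n)\|_p$, and adding the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_twosided}]
We pass between tails and moments by truncation, as in \cite{HM}. To truncate at level $s$ means to replace $X_j$ by $I_m$ whenever $d_R(I_m,X_j)>s$. The truncated steps are again i.i.d.\ and invariant, and we mark with a tilde the quantities formed from them.

We first show that $\Pr(U_n>5t)\le5w_n(t)$. We may assume that $w_n(t)<1/2$. Choose $\delta$ with $w_n(t)<\delta<1/2$, and truncate at level $t$. No step is changed on the event $\{Q_n\le t\}$. Hence, for $|u|\le1$, the variable $Z=\max_{0\le j\le n}\langle u,\widetilde T_j\rangle$ satisfies $\Pr(Z>t)\le\delta$.

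By \eqref{weyl}, the real random walk $\langle u,\widetilde T_j\rangle$ has i.i.d.\ steps bounded by $t$. When it first exceeds a level $x\ge0$, it is therefore at most $x+t$, and the strong Markov property gives $\Pr(Z>x+2t)\le\delta\,\Pr(Z>x)$. Thus $\Pr(Z>2kt)\le\delta^k$ for $k\ge0$. Define $\theta>0$ by $e^{2\theta t}=1/(2\delta)$. Then
$$
\big[\E\exp(\theta\langle u,h(\widetilde X_1)\rangle)\big]^n\le\E\,e^{\theta Z}\le\sum_{k\ge0}e^{2\theta t(k+1)}\delta^k=\frac1\delta.
$$
Applying Lemma \ref{lem_exp} to the truncated walk, with $s=t$ and $r=4t$, we obtain
$$
\Pr(U_n>5t)\le\Pr(Q_n>t)+\Pr(\widetilde U_n>5t,\ \widetilde Q_n\le t)\le\delta+\frac{(2\delta)^2}\delta=5\delta.
$$
Letting $\delta\downarrow w_n(t)$ proves the upper bound.

We next show that $w_n(20t)\le50\,\Pr(U_n>t)$. We may assume that $\Pr(U_n>t)<1/50$. Choose $\delta$ with $\Pr(U_n>t)<\delta<1/50$, and now truncate at level $2t$. Since $d_R(I_m,X_j)=d_R(S_{j-1},S_j)\le2U_n$, no step is changed on $\{U_n\le t\}$, and so $\Pr(\widetilde U_n>t)\le\delta$. Theorem \ref{thm_HJ} with $c=0$, $l=1$, $n_1=k$, $t_0=2t$, and $t_1=t$ gives
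$$
\Pr\big(\widetilde U_n>(4k-3)t\big)\le\delta^k,\qquad k\ge1.
$$
Define $p>2$ by $5^p\delta=1/2$. Since $4k+1\le5^k$,
$$
\E\,\widetilde U_n^{\,p}\le t^p\Big(1+\sum_{k\ge1}(4k+1)^p\delta^k\Big)\le2t^p.
$$
By Lemma \ref{lem_Q} and Markov's inequality, $\Pr(\widetilde Q_n>20t)\le2\cdot5^{-p}=4\delta$, and hence $\Pr(Q_n>20t)\le5\delta$. Finally, by Proposition \ref{prop_rep}(ii) and \eqref{weyl},
\begin{equation}
\label{TleU}
\Pr\Big(\max_{j\le n}|T_j|>t\Big)\le\Pr(U_n>t).
\end{equation}
Therefore $w_n(20t)\le6\delta$, and we let $\delta\downarrow\Pr(U_n>t)$.
\end{proof}

The proof uses the identical distribution of the steps, and we do not know whether that hypothesis can be removed. For steps that are only independent we have the following comparison, which also applies to $U_n^c$ and does not rescale the level.

\begin{theorem}
\label{thm_additive}
Let $X_1,\ldots,X_n\in\P_m$ be independent and orthogonally invariant. For every deterministic path $c$ in $\Ch$ with $c_0=0$, and every $t\in\R$,
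\begin{equation}
\label{shift}
\Pr(U_n^c>t+12\sqrt m)\le2\,\Pr\Big(\max_{j\le n}|T_j-c_j|>t\Big).
\end{equation}
Moreover,
$$
\Pr\Big(\max_{j\le n}|T_j|>t\Big)\le\Pr(U_n>t)\le2\,\Pr\Big(\max_{j\le n}|T_j|>t-12\sqrt m\Big).
$$
\end{theorem}

\begin{proof}
Let $\tau$ be the first index in $\{1,\ldots,n\}$ at which $|\Lambda_j-c_j|$ is largest. It is a function of $(\Lambda_1,\ldots,\Lambda_n)$. By Proposition \ref{prop_rep}(iii), Proposition \ref{prop_haar}, and Markov's inequality,
$$
\Pr\big(|h(S_\tau)-\Lambda_\tau|>12\sqrt m\ \big|\ \Lambda_1,\ldots,\Lambda_n\big)\le\frac5{\cosh3}<\frac12.
$$
So, on the event $\{U_n^c>t+12\sqrt m\}$, the conditional probability that $|h(S_\tau)-c_\tau|>t$ is at least $1/2$. Proposition \ref{prop_rep}(ii) now gives \eqref{shift}. The second assertion follows from the case $c=0$ and from \eqref{TleU}, which did not require identical distributions.
\end{proof}

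\begin{example}
The term $Q_n$ in Theorem \ref{thm_twosided} and the order $\sqrt m$ in Theorem \ref{thm_additive} are both necessary. Let $m$ be even, $n=1$, and $X_1=\exp(\varepsilon A)$, where $A$ is a Haar-rotated symmetric matrix with $m/2$ eigenvalues equal to $1$ and $m/2$ equal to $-1$. Then $U_1=\varepsilon\sqrt m$ and $X_1^{\pm1}=(\cosh\varepsilon)I_m\pm(\sinh\varepsilon)A$. By \eqref{schur},
$$
1/(X_1^{-1})_{ii}\le\exp h_i(X_1)\le(X_1)_{ii},
$$
so $|h_i(X_1)|\le\varepsilon^2/2+\varepsilon|A_{ii}|$. Since $\E A_{ii}^2=2/(m+2)$, we obtain
$$
|T_1|\le\tfrac12\varepsilon^2\sqrt m+\varepsilon\eta,\qquad\text{where }\ \E\,\eta^2\le2.
$$
For $\varepsilon=m^{-1/2}$, we have $U_1=1$ while $|T_1|\to0$ in probability as $m\to\infty$; so $Q_n$ cannot be omitted from $w_n$. For $\varepsilon=1$, we have $U_1=\sqrt m$ while $\Pr(|T_1|>\frac34\sqrt m)\to0$; so $12\sqrt m$ cannot be replaced by $o(\sqrt m)$, whatever constant replaces the factor $2$.
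\end{example}

\section{Wishart-distributed steps}
\label{sec_wishart}

Let $a>\frac12(m-1)$, and let $X_1,\ldots,X_n$ be i.i.d.\ with the distribution $W_m(a,I_m)$, whose density is proportional to $(\det x)^{a-(m+1)/2}\exp(-\frac12\tr x)$. Put $a_i=a-\frac12(i-1)$. By Bartlett's decomposition \cite[Chapter 7]{Anderson}, the variables $\exp h_i(X_1)$ are independent and $\chi^2_{2a_i}$-distributed. Writing $\psi=\Gamma'/\Gamma$, we therefore have
$$
b:=\E\,h(X_1)=\big(\log2+\psi(a_i)\big)_{i=1}^m,\qquad
v:=\E\,|h(X_1)-b|^2=\sum_{i=1}^m\psi'(a_i).
$$
In this section $c_j=jb$, so that $\big|U_n-n|b|\big|\le U_n^c$. For $a=m/2$, deviation bounds for partial sums of the log-eigenvalues at a fixed time were obtained by Hanin and Paouris \cite{HP}. Our concern here is with the maxima that appear in \eqref{HJ}.

\subsection{Bounds on the distribution function of \texorpdfstring{$\boldsymbol{U_n^c}$}{Unc}}

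\begin{proposition}
\label{prop_wishU}
For all $y>0$,
\begin{equation}
\label{wishU}
\Pr\Big(U_n^c>12\sqrt m+\sqrt{2nvy}+\frac y{a_m}\Big)\le4e^{-y}.
\end{equation}
If $2a>m+1$, then also, for all $t>0$,
\begin{equation}
\label{wishvar}
\Pr(U_n^c>t)\le\frac{\sigma_n^2}{t^2}\le\frac n{t^2}\Big(v+\frac{m(m-1)}{2a-m-1}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Write $X=X_1$ and $h=h(X)$. For $|z|<a_m$, the product formula for the gamma function gives
$$
\log\E\,e^{z(h_i-\E h_i)}=\sum_{k\ge0}\Big[\frac z{a_i+k}-\log\Big(1+\frac z{a_i+k}\Big)\Big]\le\frac{\psi'(a_i)z^2}{2(1-|z|/a_m)}.
$$
Let $\epsilon\in\{-1,1\}^m$ be a vector of independent random signs. Since $s\mapsto\cosh\sqrt s$ is convex, $\cosh|x|\le\E\cosh\langle\epsilon,x\rangle$ for each $x\in\R^m$. The coordinates of $T_n$ are independent, so for $0<\theta<a_m$,
$$
\E\cosh(\theta|T_n-nb|)\le\exp\Big(\frac{nv\theta^2}{2(1-\theta/a_m)}\Big).
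$$
By Doob's inequality for the submartingale $\cosh(\theta|T_j-jb|)$,
$$
\Pr\Big(\max_{j\le n}|T_j-jb|>r\Big)\le2\exp\Big(-\theta r+\frac{nv\theta^2}{2(1-\theta/a_m)}\Big).
$$
For $r=\sqrt{2nvy}+y/a_m$ and $1/\theta=1/a_m+\sqrt{nv/(2y)}$, the exponent equals $-y$. Now \eqref{wishU} follows from \eqref{shift}.

Next, suppose that $\nu=2a-m-1>0$. The function $f(s)=\nu^{-1}e^s+\nu e^{-s}-s^2$ is convex, so by \eqref{weyl}, $\sum_if(h_i)\le\sum_if(\ell_i(X))$. That is,
$$
d_R(I_m,X)^2-|h|^2\le\frac1\nu\Big(\tr X-\sum_ie^{h_i}\Big)+\nu\Big(\tr X^{-1}-\sum_ie^{-h_i}\Big).
$$
We have $\E\tr X=2am$, $\E\tr X^{-1}=m/\nu$, $\E\,e^{h_i}=2a-i+1$, and $\E\,e^{-h_i}=1/(\nu+m-i)$. So the expectation of the right-hand side is
$$
\frac{m(m-1)}{2\nu}+\sum_{i=1}^m\frac{m-i}{\nu+m-i}\le\frac{m(m-1)}\nu.
$$
Since $\E|h|^2=|b|^2+v$, the bound \eqref{wishvar} follows from Theorem \ref{thm_Kolm}.
\end{proof}

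\begin{remark}
Proposition \ref{prop_wishU} bounds both $\Pr(U_n>t)$ and $\Pr(U_n\le t)$, and for fixed $m$ and $a$ it locates $U_n$ within $O(\sqrt n)$ of $n|b|$. The bound for $\Pr(U_n>t)$ in \cite[Section 4.2]{BR} is obtained by majorizing $n\,e^{-\theta t}[\E\exp(\theta\,d_R(I_m,X_1))]^n$. By Jensen's inequality, it is at least $1$ for all $t\le n\,\E\,d_R(I_m,X_1)$, and $\E\,d_R(I_m,X_1)\ge\E|h(X_1)|>|b|$. Thus, for $t=\rho n$ with $|b|<\rho\le\E\,d_R(I_m,X_1)$, that bound is trivial, whereas \eqref{wishU} gives exponential decay in $n$.
\end{remark}

\subsection{A bound on the distribution function of \texorpdfstring{$\boldsymbol{M_n^c}$}{Mnc}}

Let $\bar b$ be the average of the coordinates of $b$, and let $b^\circ=b-(\bar b,\ldots,\bar b)$.

\begin{proposition}
For all $y>0$,
$$
\Pr\Big(M_n^c>2|b^\circ|+12\sqrt m+\sqrt{2vy}+\frac y{a_m}\Big)\le4ne^{-y}.
$$
\end{proposition}

\begin{proof}
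Put $A_j=e^{-\bar b}X_j$. Then $\Phi_{X_j}(c_{j-1})-c_j=\Phi_{A_j}(c_{j-1})-c_{j-1}-b^\circ$. By Lemma \ref{lem_nonexp},
$$
Y_j\le|\ell(A_j)|+|b^\circ|\le|\ell(X_j)-b|+2|b^\circ|.
$$
Apply \eqref{wishU} with $n=1$ to each $X_j$, and sum over $j$.
\end{proof}

\appendix

\section{The Cholesky factor of a randomly rotated matrix}
\label{appendix}

Hanin and Paouris \cite{HP} compare the partial sums of $h$ and $\ell$ by means of small-ball estimates for random projections. We need a comparison of the whole vectors in the Euclidean norm. We obtain it by splitting the spectrum into a head and a tail, a device familiar from randomized low-rank approximation \cite{HMT}.

\begin{proposition}
\label{prop_haar}
Let $x\in\Ch$ and $A=Ke^xK'$, where $K$ is Haar-distributed on $O(m)$. Then
$$
\E\cosh\Big(\frac{|h(A)-x|}{4\sqrt m}\Big)\le5.
$$
\end{proposition}

\begin{proof}
We first show that
\begin{equation}
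\label{onesided}
\sum_{i=1}^m\E\,e^{(h_i(A)-x_i)/4}\le5m.
\end{equation}

Fix $0\le r<i\le m$ and put $p=i-r$. Let $\mathbf e_1,\ldots,\mathbf e_m$ be the standard basis, let $F$ be the span of the last $m-r$ columns of $K$, and let $P$ be the orthogonal projection onto $F\cap\mathrm{span}(\mathbf e_1,\ldots,\mathbf e_i)$. This intersection has dimension $p$ almost surely, and its law is invariant under $O(i)$. Hence $\beta=|P\mathbf e_i|^2$ has the beta distribution with parameters $p/2$ and $r/2$, where $\beta=1$ if $r=0$.

Let $u=P\mathbf e_i/\sqrt\beta$. Taking $y=P\mathbf e_i/\beta$ in \eqref{schur}, we find that $\exp h_i(A)\le u'Au/\beta$. Both $\beta$ and the unit vector $u\in F$ are functions of $F$. Given $F$, the last $m-r$ columns of $K$ form a uniformly distributed orthonormal basis of $F$. Therefore
$$
\E(u'Au\mid F)=\frac1{m-r}\sum_{j>r}e^{x_j}.
$$

If $\chi_i^2$ is independent of $\beta$, then $\beta\chi_i^2\eqdist\chi_p^2$. By the convexity of $s\mapsto s^{-1/4}$, we have $\E(\chi_i^2)^{-1/4}\ge i^{-1/4}$ and
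$$
\E(\chi_p^2/p)^{-1/4}\le\E(\chi_1^2)^{-1/4}=2^{-1/4}\,\Gamma(\tfrac14)/\sqrt\pi<1.73.
$$
So $\E\,\beta^{-1/4}\le1.73\,(i/p)^{1/4}$. Applying Jensen's inequality conditionally on $F$, and using $m-r\ge m-i+1$, we obtain
\begin{equation}
\label{single}
\E\,e^{(h_i(A)-x_i)/4}\le1.73\Big(\frac i{m-i+1}\Big)^{1/4}\omega_i^{1/4},\qquad
\omega_i=\frac1p\sum_{j>r}e^{x_j-x_i}.
\end{equation}

We now choose $r$ in terms of $i$. For each integer $q$, let $J_q=\{j:q\le x_j<q+1\}$, let $m_q$ be the cardinality of $J_q$, and let $N_q=\sum_{q'\le q}m_{q'}e^{q'-q}$. Then $\sum_qm_q=m$ and $\sum_qN_q=me/(e-1)$. For $i\in J_q$, take $r=\min J_q-1$. As $i$ runs through $J_q$, the number $p$ runs through $1,\ldots,m_q$, and $\omega_i\le eN_q/p$. By the Cauchy--Schwarz inequality,
$$
\sum_{i=1}^m\omega_i^{1/2}\le2\sum_q(eN_qm_q)^{1/2}\le\frac{2e}{\sqrt{e-1}}\,m<4.15\,m.
$$
Also, $\sum_i\big(i/(m-i+1)\big)^{1/2}\le2m$. Summing \eqref{single} and applying the Cauchy--Schwarz inequality again, we bound the left-hand side of \eqref{onesided} by $1.73\sqrt{8.3}\,m<5m$.

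Let $J$ be the permutation matrix that reverses the coordinates. If $A=LL'$ is the Cholesky factorization, then $J(L')^{-1}J$ is the Cholesky factor of $JA^{-1}J$. Hence
$$
h_i(JA^{-1}J)=-h_{m+1-i}(A),\qquad \ell_i(JA^{-1}J)=-x_{m+1-i}.
$$
Applying \eqref{onesided} to the Haar-rotated matrix $JA^{-1}J$ shows that \eqref{onesided} remains true with the opposite sign in the exponent. Therefore
$$
\frac1m\sum_{i=1}^m\E\cosh\Big(\frac{h_i(A)-x_i}4\Big)\le5,
$$
and the proposition follows from the convexity of $s\mapsto\cosh\sqrt s$.
\end{proof}

\end{document}
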